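# DECOMPOUNDING: A SHORT PROOF OF ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

Buchmann and Grübel (2003) considered the plug-in estimator for the base distribution function of a compound Poisson law with positive claims and known rate $\lambda$. They showed that it is asymptotically normal in the supremum norm with weight $e^{-\tau x}$ whenever the Laplace transform of the base distribution at $\tau>0$ is below $(\log 2)/\lambda$. We give a short proof under the same assumptions. It rests on Taylor's formula for the logarithm and a comparison of upper and lower Riemann sums, and it also shows that the linearization error is of order at most $n^{-2/3}$ in probability. The same Taylor formula yields their theorem for unknown rate and integer claims whose probabilities have summable square roots.

*AMS subject classifications.* Primary 62G05; secondary 62G20, 60F17.

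*Key words and phrases.* Compound Poisson distribution, plug-in estimator, asymptotic normality, convolution logarithm, bracketing.

## 1. Introduction

Suppose that an insurer records only the total amount claimed in each accounting period. Claims arrive according to a Poisson process with rate $\lambda>0$, and their sizes are independent of each other and of the arrivals, with distribution $P$ on $(0,\infty)$. The totals $Y_1,Y_2,\dots$ for periods of unit length are then independent, with distribution

$$
Q=e^{-\lambda}\sum_{k=0}^\infty\frac{\lambda^k}{k!}P^{\star k}. \tag{1}
$$

The same model describes the input to a queue with bulk arrivals. Decompounding is the problem of estimating $P$ from $Y_1,\dots,Y_n$.

Since (1) is an exponential with respect to convolution, it is natural to take a logarithm of the empirical distribution. Buchmann and Grübel (2003) introduced this estimator and proved two functional central limit theorems for it, one for integer claims and one for general claims. The second is the harder one, because the empirical distribution need not converge in total variation. They obtain it by the infinite-dimensional delta method: the logarithm is shown to be differentiable along uniformly convergent sequences, and a Skorohod representation carries this over to the sample.

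Pitts (1994) had used this functional approach for the passage from $P$ to $Q$. Hansen and Pitts (2006) applied it to the $M/G/1$ workload, and Bøgsted and Pitts (2010) to other distributions for the number of summands. Nickl and Reiß (2012) and Coca (2018) proved Donsker theorems for different, Fourier-based estimators, under regularity and moment conditions that are not needed here.

We replace the differentiability argument by a direct estimate. Let $\Delta_n$ be the difference between the empirical and the true distribution function, with the atoms at zero removed. By Taylor's formula the estimation error is a term linear in $\Delta_n$, plus $\Delta_n\star\Delta_n$ convolved with a measure of bounded weighted norm. Everything therefore depends on showing that $\Delta_n\star\Delta_n$ is uniformly of smaller order than $n^{-1/2}$. The obvious bound $2\|\Delta_n\|_\infty$ just fails to give this. However, upper and lower sums over $m$ cells of equal probability give

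$$
\|\Delta_n\star\Delta_n\|_\infty\le\|\Delta_n\|_\infty\,S+\frac2m ,
$$

where $S$ is the $\ell_1$-error of the cell frequencies. As $ES\le\sqrt{m/n}$, the choice $m\approx n^{2/3}$ settles the matter.

The ingredients have a long history. Taylor expansions of convolution functionals appear in Grübel and Pitts (1992). Dudley (1992, 1994) advocated explicit remainder bounds in place of compact differentiability and obtained them from $p$-variation norms. Beutner and Zähle (2014) avoid the delta method for $V$-statistics by an exact expansion and the continuous mapping theorem; they require a kernel of locally bounded bivariate variation, which excludes the kernel $\mathbb 1\{y+z\le x\}$ that arises here. The comparison of upper and lower sums is a single step of the bracketing method [see Dudley (1999)] and a relative of Koksma's inequality [see Kuipers and Niederreiter (1974)]. Our contribution is the observation that this one step is enough for decompounding.

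Section 2 states the two theorems, and Section 3 gives the Taylor formula. The discrete case is proved in Section 4 and the general case in Section 5, which does not depend on Section 4. Section 6 contains some comments.

## 2. Main results

We begin with integer claims, $P(\mathbb N)=1$, and unknown $\lambda$. Let $p$ and $q$ be the mass functions of $P$ and $Q$, and let $q_n=(q_{n,i})_{i\ge0}$ be the vector of relative frequencies of $Y_1,\dots,Y_n$. These belong to the space $\ell_1$ of summable real sequences indexed by $\mathbb N_0$, whose unit vectors we denote by $\delta_0,\delta_1,\dots$. The estimators are defined by $\lambda_n=-\log q_{n,0}$, $p_{n,0}=0$ and the inverted Panjer recursion

$$
p_{n,i}=\frac{q_{n,i}}{\lambda_nq_{n,0}}-\frac1{iq_{n,0}}\sum_{j=1}^{i-1}jp_{n,j}q_{n,i-j},\qquad i\ge1. \tag{2}
$$

If $q_{n,0}\in\{0,1\}$ or $p_n\notin\ell_1$, we use $(1,\delta_1)$ in place of $(\lambda_n,p_n)$. The probability of this event will be seen to tend to $0$. Let $r$ be the sequence determined by $r\star q=\delta_0$, that is, $r_0=1/q_0$ and $r_i=-q_0^{-1}\sum_{j=1}^iq_jr_{i-j}$ for $i\ge1$.

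**THEOREM 1** [Buchmann and Grübel (2003)]. *If $P(\mathbb N)=1$ and $\sum_i\sqrt{p_i}<\infty$, then $\sqrt n(\lambda_n-\lambda,\,p_n-p)$ converges in distribution in $\mathbb R\times\ell_1$. The limit $(\xi,Z)$ is centered Gaussian, with $Z_0=0$ and, for $1\le i\le j$,*

$$
\begin{aligned}
E\xi^2&=r_0-1,\qquad E\xi Z_i=\lambda^{-1}(p_i-r_i-p_ir_0),\\
EZ_iZ_j&=\lambda^{-2}\Big(p_ir_j+p_jr_i+p_ip_j(r_0-1)+\sum_{l=0}^ir_lr_{l+j-i}q_{i-l}\Big).
\end{aligned}\tag{3}
$$

Now let $P$ be an arbitrary distribution on $(0,\infty)$, and let $\lambda$ be known. We use the same symbol for a signed measure $\mu$ on $[0,\infty)$ and its distribution function $x\mapsto\mu([0,x])$, and we put $\mu^\circ(x)=\mu(x)-\mu(0)$. Write $F$ and $G$ for the distribution functions of $P$ and $Q$, and $G_n$ for the empirical distribution function of $Y_1,\dots,Y_n$. The estimator is

$$
F_n=\frac1\lambda\sum_{k=1}^\infty\frac{(-1)^{k+1}e^{\lambda k}}{k}(G_n^\circ)^{\star k}. \tag{4}
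$$

Since $G_n^\circ$ vanishes near $0$, only finitely many terms contribute on any bounded interval.

Let $D$ consist of the right-continuous functions on $[0,\infty)$ that have left limits and a finite limit at infinity. Let $D(\tau)$ consist of those $f$ for which $x\mapsto e^{-\tau x}f(x)$ lies in $D$. We equip $D(\tau)$ with the norm

$$
\|f\|_{\infty,\tau}=\sup_{x\ge0}e^{-\tau x}|f(x)|
$$

and the $\sigma$-field generated by the open balls. If $F_n\notin D(\tau)$ we replace it by $0$. Again, this will be seen to happen with probability tending to $0$.

**THEOREM 2.** *Suppose that $\tau>0$ and $\int e^{-\tau x}F(dx)<(\log2)/\lambda$, and put*

$$
H=\frac1\lambda\sum_{k=1}^\infty(-1)^{k+1}e^{\lambda k}(G^\circ)^{\star(k-1)} .
$$

*Then*

$$
\big\|F_n-F-(G_n^\circ-G^\circ)\star H\big\|_{\infty,\tau}=O_{\mathbb P}(n^{-2/3}), \tag{5}
$$

*and $\sqrt n(F_n-F)$ converges in distribution in $D(\tau)$ to a centered Gaussian process $Z$ such that, for $s,t\ge0$,*

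$$
EZ_sZ_t=\int_{[0,s]}\int_{[0,t]}G^\circ\big((s-u)\wedge(t-v)\big)H(dv)H(du)-e^{-2\lambda}H^\circ(s)H^\circ(t). \tag{6}
$$

The convergence statement is Theorem 2 of Buchmann and Grübel (2003). The rate (5) is a by-product of the present proof.

## 3. Algebraic aspects

Consider a commutative Banach algebra with unit $1$ of norm one, and define

$$
L(a)=\sum_{k=1}^\infty\frac{(-1)^{k+1}}k a^k\qquad\text{for }\|a\|<1 .
$$

The usual power series identities give

$$
\exp(L(a))=1+a\quad\text{if }\|a\|<1,\qquad L(\exp(c)-1)=c\quad\text{if }\|c\|<\log2. \tag{7}
$$

The rearrangements involved are legitimate, since the expanded series are majorized by the finite numbers $(1-\|a\|)^{-1}$ and $-\log(2-e^{\|c\|})$, respectively.

**LEMMA 3.** *If $\|a\|,\|b\|\le\rho<1$, then*

$$
L(b)-L(a)=(b-a)(1+a)^{-1}+(b-a)^2K\qquad\text{with }\|K\|\le\frac1{2(1-\rho)^2}.
$$

PROOF. Differentiating the polynomial identity $b^k-a^k=(b-a)\sum_{j=0}^{k-1}a^jb^{k-1-j}$ with respect to $a$ and multiplying by $b-a$, we get

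$$
b^k-a^k=ka^{k-1}(b-a)+(b-a)^2\sum_{j=1}^{k-1}ja^{j-1}b^{k-1-j}.
$$

The last sum has norm at most $\binom k2\rho^{k-2}$. Now multiply by $(-1)^{k+1}/k$, sum over $k$, and use $\sum_{k\ge2}(k-1)\rho^{k-2}=(1-\rho)^{-2}$. $\square$

We apply this to two convolution algebras, both with the point mass $\delta_0$ as unit. One is $\ell_1$. The other is the space $M(\tau)$ of signed measures on $[0,\infty)$, finite on bounded sets, with

$$
\|\mu\|_\tau=\int e^{-\tau x}|\mu|(dx)<\infty .
$$

Multiplication by the density $e^{-\tau x}$ identifies $M(\tau)$ with the Banach algebra of finite signed measures on $[0,\infty)$.

## 4. Proof of Theorem 1

In this case there is convergence in the norm of the algebra. We follow the argument of Buchmann and Grübel, with Lemma 3 in place of their differentiability and representation steps.

In $\ell_1$ we have $q=\exp(\lambda(p-\delta_0))$, and hence $r=\exp(-\lambda(p-\delta_0))\in\ell_1$. Subadditivity of the square root, applied to (1), gives

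$$
\sum_i\sqrt{q_i}\le\sum_k\Big(e^{-\lambda}\frac{\lambda^k}{k!}\Big)^{1/2}\Big(\sum_i\sqrt{p_i}\Big)^k<\infty .
$$

The components of $V_n=\sqrt n(q_n-q)$ satisfy $E|V_{n,i}|\le\sqrt{q_i}$. Thus $E\sum_{i\ge k}|V_{n,i}|$ is bounded and tends to $0$ as $k\to\infty$, uniformly in $n$, so that $(V_n)$ is tight in $\ell_1$. By the multivariate central limit theorem, $V_n$ converges in distribution to a centered Gaussian $V$ with $EV_iV_j=q_i\mathbb 1\{i=j\}-q_iq_j$.

Put $w_n=r\star(q_n-q)$, so that $\|w_n\|_1=O_{\mathbb P}(n^{-1/2})$. With probability tending to $1$ we have $\|w_n\|_1\le1/2$ and $q_{n,0}<1$. On this event (7) shows that $c_n=\lambda(p-\delta_0)+L(w_n)\in\ell_1$ satisfies

$$
\exp(c_n)=q\star(\delta_0+w_n)=q_n .
$$

Passing to generating functions and differentiating, we find

$$
q_{n,0}=e^{c_{n,0}},\qquad iq_{n,i}=\sum_{j=1}^ijc_{n,j}q_{n,i-j}\quad\text{for }i\ge1.
$$

Comparison with (2) gives $c_n=\lambda_n(p_n-\delta_0)$, and in particular $p_n\in\ell_1$. Lemma 3 with $a=0$ yields $\|L(w_n)-w_n\|_1\le2\|w_n\|_1^2$. Therefore

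$$
W_n:=\sqrt n\big(\lambda_n(p_n-\delta_0)-\lambda(p-\delta_0)\big)=r\star V_n+O_{\mathbb P}(n^{-1/2})
$$

converges in distribution to $W=r\star V$. Since

$$
\sqrt n(\lambda_n-\lambda)=-W_{n,0},\qquad\sqrt n(p_n-p)=\lambda_n^{-1}\big(W_n+W_{n,0}(p-\delta_0)\big),
$$

Slutsky's lemma gives the asserted convergence, with $\xi=-W_0$ and $Z=\lambda^{-1}(W+W_0(p-\delta_0))$.

Finally, $r\star q=\delta_0$ implies

$$
EW_iW_j=\sum_{l=0}^ir_lr_{l+j-i}q_{i-l}-\mathbb 1\{j=0\}\qquad\text{for }0\le i\le j .
$$

In particular, $EW_0^2=r_0-1$ and $EW_0W_j=r_j$ for $j\ge1$. Substitution gives (3). $\square$

## 5. Proof of Theorem 2

For $g\in D$ and $\mu\in M(\tau)$ let $g\star\mu(x)=\int_{[0,x]}g(x-y)\mu(dy)$. This agrees with the convolution of measures if $g$ is a distribution function. From $|\mu|([0,x])\le e^{\tau x}\|\mu\|_\tau$ we obtain

$$
\|g\star\mu\|_{\infty,\tau}\le\|g\|_\infty\|\mu\|_\tau. \tag{8}
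$$

By dominated convergence, $g\star\mu$ is right-continuous with left limits and is $o(e^{\tau x})$ at infinity, so it lies in $D(\tau)$. Taking $g=1$, we see that $M(\tau)$ embeds continuously in $D(\tau)$.

We represent the sample by independent variables $U_1,U_2,\dots$, uniformly distributed on $(0,1]$. Let $\psi(u)=\inf\{y\ge0:G^\circ(y)\ge u\}$, with $\inf\varnothing=\infty$. Then $\psi(U_i)$ is distributed like $Y_i$ with the value $0$ recoded as $\infty$, and we may assume that the sample arises in this way. If $\alpha_n(t)=n^{-1/2}\sum_{i\le n}(\mathbb 1\{U_i\le t\}-t)$ denotes the uniform empirical process, then

$$
\Delta_n:=G_n^\circ-G^\circ=n^{-1/2}\,\alpha_n\circ G^\circ. \tag{9}
$$

The only result from empirical process theory that we need is Donsker's theorem: $\alpha_n$ converges in distribution to a Brownian bridge $B$ in $D[0,1]$, with the supremum norm and the $\sigma$-field generated by the evaluations [Pollard (1984), Section V.2]. In particular, $\|\Delta_n\|_\infty=O_{\mathbb P}(n^{-1/2})$.

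Divide $(0,1]$ into the intervals $I_j=((j-1)/m,j/m]$, $1\le j\le m$. Let $N_j$ be the number of $i\le n$ with $U_i\in I_j$, and put

$$
S=\sum_{j=1}^m\Big|\frac{N_j}n-\frac1m\Big| .
$$

**LEMMA 4.** *For every realization of $U_1,\dots,U_n$ and every function $f$ on $(0,1]$ with finite total variation $v(f)$,*

$$
\Big|\frac1n\sum_{i=1}^nf(U_i)-\int_0^1f(u)\,du\Big|\le\|f\|_\infty\,S+\frac{v(f)}m .
$$

PROOF. Let $\overline f_j$ and $\underline f_j$ be the supremum and the infimum of $f$ on $I_j$. The difference inside the absolute value is at most

$$
\sum_j\Big(\overline f_j\frac{N_j}n-\underline f_j\frac1m\Big)=\sum_j\overline f_j\Big(\frac{N_j}n-\frac1m\Big)+\frac1m\sum_j\big(\overline f_j-\underline f_j\big)\le\|f\|_\infty S+\frac{v(f)}m .
$$

The same holds for $-f$. $\square$

Because this inequality is deterministic, $f$ may depend on the sample.

**PROPOSITION 5.** $\ \|\Delta_n\star\Delta_n\|_\infty=O_{\mathbb P}(n^{-2/3})$.

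PROOF. Set $\Delta_n=0$ on $[-\infty,0)$, fix $x\ge0$, and let $f(u)=\Delta_n(x-\psi(u))$. Then

$$
\Delta_n\star\Delta_n(x)=\frac1n\sum_{i=1}^nf(U_i)-\int_0^1f(u)\,du .
$$

We have $\|f\|_\infty\le\|\Delta_n\|_\infty$. Also $v(f)\le2$, since $f$ is the difference of two monotone functions with values in $[0,1]$. Lemma 4 thus gives a bound that does not involve $x$:

$$
\|\Delta_n\star\Delta_n\|_\infty\le\|\Delta_n\|_\infty\,S+\frac2m. \tag{10}
$$

Each $N_j/n$ has mean $1/m$ and variance at most $1/(mn)$, so $ES\le\sqrt{m/n}$. With $m=\lceil n^{2/3}\rceil$ we get $S=O_{\mathbb P}(n^{-1/6})$, and both terms in (10) are $O_{\mathbb P}(n^{-2/3})$. $\square$

We can now prove (5). In $M(\tau)$ put

$$
a=e^\lambda G^\circ=\exp(\lambda F)-\delta_0,\qquad a_n=e^\lambda G_n^\circ .
$$

The hypothesis of the theorem says that $\|\lambda F\|_\tau<\log2$. Hence $\|a\|_\tau<1$, and $L(a)=\lambda F$ by (7). The series for $H$ is geometric, with sum

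$$
H=\lambda^{-1}e^\lambda(\delta_0+a)^{\star(-1)}\in M(\tau).
$$

Fix $\rho$ with $\|a\|_\tau<\rho<1$. By the law of large numbers,

$$
\|a_n\|_\tau=\frac{e^\lambda}n\sum_{i=1}^ne^{-\tau Y_i}\mathbb 1\{Y_i>0\}\longrightarrow\|a\|_\tau ,
$$

so the events $A_n=\{\|a_n\|_\tau\le\rho\}$ have probability tending to $1$. On $A_n$, definition (4) reads $\lambda F_n=L(a_n)$, and in particular $F_n\in D(\tau)$. Since $a_n-a=e^\lambda\Delta_n$, Lemma 3 and (8) give

$$
\|F_n-F-\Delta_n\star H\|_{\infty,\tau}\le\frac{e^{2\lambda}}{2\lambda(1-\rho)^2}\,\|\Delta_n\star\Delta_n\|_\infty\qquad\text{on }A_n. \tag{11}
$$

Together with Proposition 5 this is (5).

It remains to find the limit of the linear term. By (9), $\sqrt n\,\Delta_n\star H=T\alpha_n$, where $Tg=(g\circ G^\circ)\star H$. By (8), $T$ is a bounded linear map from $D[0,1]$ to $D(\tau)$. It is measurable, because balls in $D(\tau)$ are determined by countably many evaluations and each $g\mapsto Tg(x)$ is measurable by Fubini's theorem. Donsker's theorem and the continuous mapping theorem show that $T\alpha_n$ converges in distribution to $Z=TB$. This process is centered Gaussian and lives on the separable subspace $T(C[0,1])$. By (5) and Slutsky's lemma, $\sqrt n(F_n-F)$ has the same limit.

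From $EB(x)B(y)=x\wedge y-xy$ and Fubini's theorem, $EZ_sZ_t$ equals the double integral in (6) minus $(G^\circ\star H)(s)\,(G^\circ\star H)(t)$. The relation $(\delta_0+e^\lambda G^\circ)\star H=\lambda^{-1}e^\lambda\delta_0$ gives $H(0)=\lambda^{-1}e^\lambda$ and then $G^\circ\star H=-e^{-\lambda}H^\circ$. This proves (6). $\square$

## 6. Comments

### 6.1. Comparison with the original proof

Section 5 of Buchmann and Grübel (2003) has four main components:

- a continuity lemma for convolution, proved by approximation with step functions;
- an identification of the logarithm through Laplace transforms;
- a differentiability proposition, proved by truncating the series, splitting the error into four parts and taking two successive limits;
- a Skorohod representation in a nonseparable space.

None of these is used above. The series is summed once, in Lemma 3, and the difficulty caused by the lack of convergence in total variation is removed by Lemma 4. We have kept their exponentially weighted norms, the bound (8), which is a weak form of their Lemma 6(b), and their covariance calculation. Their route also establishes a differentiability property of the functional, which is useful for the bootstrap and which we do not prove.

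### 6.2. A bound for finite samples

The proof gives explicit constants. Massart (1990) showed that $\mathbb P(\|\alpha_n\|_\infty>t)\le2e^{-2t^2}$ for all $t>0$, whence $E\|\Delta_n\|_\infty^2\le1/n$. The Cauchy–Schwarz inequality gives $ES^2\le m/n$. Applying it once more in (10), with $m=\lceil n^{2/3}\rceil$, we obtain

$$
E\|\Delta_n\star\Delta_n\|_\infty\le\frac{\sqrt m}n+\frac2m\le4n^{-2/3}.
$$

Under the assumptions of Theorem 2, and with $\rho$ and $A_n$ as in Section 5, it follows from (11) that for every $n$

$$
E\Big(\mathbb 1_{A_n}\|F_n-F-\Delta_n\star H\|_{\infty,\tau}\Big)\le\frac{2e^{2\lambda}}{\lambda(1-\rho)^2}\,n^{-2/3}.
$$

### 6.3. Concluding remarks

We do not claim that the exponent $2/3$ is optimal. The process $\Delta_n\star\Delta_n$ is a degenerate $V$-statistic indexed by $x$, and chaining methods such as those of Nolan and Pollard (1987) can be expected to give more, at the cost of a much longer argument. For asymptotic normality any exponent above $1/2$ is sufficient.
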